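\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Lsup}{\mathcal{L}_{\mathrm{sup}}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Thermodynamic Speed Limit for\\ Credit Assignment in Thermal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the thermodynamic price of carrying a teaching signal into a deep network. In a layered network with overdamped Langevin dynamics and feedback gain $K$, delivering $I$ nats about the label to depth $d$ in time $\tau$ requires an entropy production of at least $d^2 I/(2K\tau)$. The bound holds at every width, temperature and nudging strength. It assumes neither convexity nor detailed balance, so it covers circuits for backpropagation as well as Equilibrium Propagation (EP). We prove that the constant $1/2$ is optimal. When the nudge acts on an equilibrated Gibbs ensemble, as in finite-nudge EP, the restriction is much stronger. A nudge that performs work $W$ at temperature $T$ changes the law of the layers at depth $d$ and beyond by at most $(W/T)\exp\bigl(-d^2/(2K\tau+2d)\bigr)$ in relative entropy, again with the optimal leading constant. Strong nudging can therefore gain only a logarithmic factor on a relaxation time quadratic in depth. Both results follow from one dimension-free inequality for the flow of information across a cut placed at fractional depth.
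\end{abstract}

\section{Introduction}

Backpropagation solves the credit assignment problem by sending an error signal from the output of a network toward its input, one layer per step \citep{rumelhart}. A physical learner must do the same job with its own dynamics. The label enters at the output, and some trace of it has to cross every intervening layer against thermal noise before a deep synapse can use it.

Energy based models leave this transport to relaxation. Contrastive Hebbian Learning \citep{movellan}, Equilibrium Propagation (EP) \citep{scellier} and predictive coding \citep{whittington} push the output toward its target and wait for the remaining layers to respond. The push need not be small. \citet{laborieux} obtained exact gradients from finite complex nudges, \citet{massar} analyzed EP at positive temperature, and \citet{litman} showed that the two-phase update in a Gibbs ensemble is the exact gradient of a free-energy contrast at any nudging strength. He also interpreted the contrast as work, and found in a network with one hidden layer that strong nudges lift the teaching signal above the noise. These findings raise a question that equilibrium identities cannot answer: how much credit can a given amount of work deliver to a given depth in a given time?

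Parts of this question have been studied before. For discrete-time algorithms, locality forces a delay linear in depth \citep{casnici,prada}, and the leading edge of the signal in predictive coding decays exponentially \citep{goemaere}. These results do not involve energy costs. In stochastic thermodynamics, \citet{goldt} bounded the information acquired by a learner by its thermodynamic cost, and \citet{matsumoto} bounded the information flow between two subsystems by dissipation and a Fisher information. The transport speed limit of \citet{aurell} charges for distance traveled in state space. None of these three bounds contains the number of layers crossed. \citet{bryant} computed the cost of sending a bit through several linear media in the weak-signal regime. They found that diffusive signals become exponentially expensive beyond the diffusion length, and they left relays and excitable media untreated. Finally, \citet{masaoka} proved that the kinetic Ising model has dynamical exponent at least two, which is a statement about the spectral gap and does not track finite perturbations or their cost.

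This paper answers the question for nonlinear networks under arbitrary driving. Write $\Sigma(\tau)$ for the entropy produced by time $\tau$, $I_d(\tau)$ for the information about the label held at depth $d$ and beyond, and $K$ for the gain of the feedback connections. We prove that
\begin{align}\label{eq:headline}
\tau\,\Sigma(\tau)\;\ge\;\frac{d^2}{2K}\,I_d(\tau),
\end{align}
and we construct energy based networks that come arbitrarily close to equality. We then prove that a network whose free phase is in global Gibbs equilibrium cannot exploit this trade-off at short times. Its response obeys a Gaussian bound in $d/\sqrt{K\tau}$, and the work of the nudge appears only as a prefactor.

Our method builds on two earlier ideas. \citet{fritz} controlled the flow of relative entropy through a boundary by the entropy production nearby, for interacting diffusions arising in hydrodynamic limits. \citet{gallay} developed deterministic energy-flow estimates of a similar kind. A direct estimate of this type needs a concentration inequality for the force across the boundary, and its constant deteriorates in wide, cold or multistable networks. We avoid concentration by revealing the boundary signal gradually through Gaussian noise, as in stochastic localization \citep{eldan,elalaoui} and the information--estimation identities of \citet{guo} and \citet{verdu}. The new step is to use the precision of this observation as a continuous depth coordinate. The resulting flux inequality has a universal constant and holds far from equilibrium.

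We first define the dynamics and prove the speed limit. We then treat Gibbs ensembles and their zero-temperature limit, draw the consequences for supervised learning, and show that both bounds are sharp.

\section{The Langevin Foundation for Credit Assignment}

We begin by replacing equilibrium distributions with the dynamics that produce them.

\subsection{From Gibbs Distributions to Layered Dynamics}

The state is $s=(s_0,\dots,s_N)$, where each layer $s_k$ lies in a Euclidean space of arbitrary dimension. Depth is counted from the output layer $s_0$, and $s_{\ge k}=(s_k,\dots,s_N)$. The input is fixed and omitted from the notation. The label $Y$ is a random variable with finitely many values. Matrix norms are operator norms, and logarithms are natural.

\begin{definition}[Layered Thermal Network]\label{def:network}
A layered thermal network with temperature $T>0$ and gain $K>0$ is a solution on $[0,\tau]$ of
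\begin{align}
\mathrm{d}s=b^Y(t,s)\dd t+\sqrt{2T}\dd B,
\end{align}
where $s(0)$, $Y$ and the Brownian motion $B$ are independent. The output drift $b_0^Y$ is arbitrary. For $k\ge1$ the drift does not depend on $Y$ and has the form
\begin{align}\label{eq:drift}
b_k(t,s)=a_k(t,s_{\ge k})+M_k(t,s_{\ge k})\,g_k(s_{k-1}),
\qquad \|M_k\|\le K,\quad \|Dg_k\|\le 1,
\end{align}
with $a_k$ and $M_k$ measurable and $g_k$ continuously differentiable.
\end{definition}

The vector $g_k(s_{k-1})$ is the signal that layer $k-1$ sends back, and $M_k$ is the synaptic matrix that receives it. The term $a_k$ contains the dynamics within the layer and the entire forward pathway, and it need not be Lipschitz. A circuit for backpropagation has this form: each layer holds activities and errors, $g_k$ selects the errors, and $M_k$ is a transposed Jacobian. A layer may also contain plastic weights and memory variables.

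\begin{definition}[Layered Energy and Nudged Gibbs Network]\label{def:gibbs}
A layered energy with gain $K$ is a function
\begin{align}\label{eq:energy}
E(s)=\sum_{k=0}^N U_k(s_k)-\sum_{k=1}^N m_k(s_k)\cdot g_k(s_{k-1}),
\qquad \|Dm_k\|\le K,\quad \|Dg_k\|\le1,
\end{align}
with $U_k,m_k,g_k$ of class $C^2$ and $\int e^{-E/T}<\infty$. Its free distribution is $\rho_0\propto e^{-E/T}$. A nudged Gibbs network has $s(0)\sim\rho_0$ and $b^Y=-\nabla E+\eta^Y(t,s)$, where the nudging force $\eta^Y$ acts only on the output layer and is otherwise arbitrary.
\end{definition}

This is the special case $M_k=Dm_k^\top$ of Definition~\ref{def:network}. It includes layered Hopfield networks with $\tanh$ units, where $K$ is the largest norm of a weight matrix between layers, and predictive coding networks with smooth $K$-Lipschitz layers. Finite-nudge EP with loss $\ell(s_0)$ uses $\eta=-\beta\nabla\ell$.

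\subsection{Entropy Production and Delivered Credit}

Let $p_t^y$ be the density of $s(t)$ given $Y=y$. It solves $\partial_tp+\nabla\cdot(pv)=0$ with the current velocity
\begin{align}\label{eq:velocity}
v=b^y-T\nabla\log p_t^y.
\end{align}

\begin{definition}[Entropy Production and Credit]
The entropy production rate of layer $k$, the total entropy production, and the credit delivered to depth $d$ are
\begin{align}
\sigma_k(t)=\frac1T\,\E|v_k|^2,\qquad
\Sigma(\tau)=\sum_{k=0}^N\int_0^\tau\sigma_k(t)\dd t,\qquad
I_d(t)=I\bigl(Y;s_{\ge d}(t)\bigr),
\end{align}
where $I(\cdot\,;\cdot)$ is mutual information and $\E$ averages over the state and the label.
\end{definition}

This is the usual entropy production of stochastic thermodynamics, so $T\Sigma$ is the free energy irreversibly lost \citep{seifert}.

\subsection{Regularity Conditions}\label{sec:regularity}

We assume throughout only that the following quantities are finite. Their values enter none of the bounds.

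\paragraph{Initial State.} The law of $s(0)$ has a finite second moment and finite differential entropy.

\paragraph{Forces.} We have $\E\int_0^\tau|b|^2\dd t<\infty$. For a nudged Gibbs network, also $\E\int_0^\tau|\eta|^2\dd t<\infty$.

\medskip
These conditions justify the chain rules for entropy collected in Appendix~\ref{app:calculus}. As a first application, fix the label in a nudged Gibbs network. By \eqref{eq:velocity}, $T\nabla\log(p_t/\rho_0)=\eta-v$, and so $T\frac{\mathrm d}{\mathrm dt}\KL(p_t\|\rho_0)=\E[(\eta-v)\cdot v]$. Integration gives the energy balance
\begin{align}\label{eq:balance}
T\,\KL(p_t\|\rho_0)+T\,\Sigma(t)=W(t),\qquad W(t)=\int_0^t\E[\eta\cdot v]\dd t',
\end{align}
where $W(t)$ is the mean work done by the nudge. The same derivation applies when $\eta$ acts on all layers.

\section{A Speed Limit for Credit Assignment}\label{sec:speed}

We now present the main theorem. Its proof follows the information held beyond a cut as the cut slides continuously from one layer to the next.

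\begin{definition}[View at Fractional Depth]\label{def:view}
For an integer $k$, let $O_k=s_{\ge k}$. For $x=k-\alpha$ with $1\le k\le N$ and $0<\alpha<1$, let
\begin{align}
O_x=(s_{\ge k},\,z),\qquad z=g_k(s_{k-1})+\gamma^{-1/2}\xi,\qquad \gamma=\frac KT\,\frac{\alpha}{1-\alpha},
\end{align}
where $\xi$ is an independent standard Gaussian vector.
\end{definition}

The observation $z$ is a device of the proof and has no effect on the dynamics. We compare $p_t^Y$ with a reference law $q_t$, chosen in one of two ways.
\begin{itemize}
\item[(M)] The network is any layered thermal network, and $q_t=\sum_y\Prob(Y=y)\,p_t^y$.
\item[(G)] The network is a nudged Gibbs network, the label is fixed, and $q_t=\rho_0$.
\end{itemize}
Let $\hat p^Y$ and $\hat q$ be the densities of $O_x$ when $s$ has law $p_t^Y$ and $q_t$, and put
\begin{align}
H(x,t)=\E_Y\,\KL(\hat p^Y\|\hat q).
\end{align}
In case (M) this is $I(Y;O_x(t))$, which is bounded because $Y$ takes finitely many values. In case (G) it is bounded by \eqref{eq:balance}. For $x=k-\alpha$, abbreviate $O=O_x$ and $g=g_k(s_{k-1})$, and define
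\begin{align}\label{eq:density}
\delta=\E[g\mid O,Y]-\E_q[g\mid O],\qquad h(x,t)=\frac{K\,\E|\delta|^2}{2T(1-\alpha)^2}.
\end{align}
Here $\E_q[g\mid O]$ is the regression function computed under $q_t$ and evaluated at the actual view. The first lemma identifies $h$ as a density of information per unit depth.

\begin{lemma}[Information per Unit Depth]\label{lem:density}
In both cases, for $0\le x\le x'\le N$,
\begin{align}
H(x,t)-H(x',t)\ge\int_x^{x'}h(r,t)\dd r.
\end{align}
In particular, $H$ is nonincreasing in depth.
\end{lemma}

\begin{proof}
Condition on $s_{\ge k}$ and $Y$, use the chain rule for relative entropy, and apply the mismatched estimation identity (Theorem~\ref{thm:verdu}) to the two conditional laws of $g$. Since $\mathrm d\gamma/\mathrm d\alpha=K/(T(1-\alpha)^2)$, we obtain
\begin{align}
H(k-\alpha,t)-H(k,t)=\frac12\int_0^{\gamma}\E|\delta|^2\dd\gamma'=\int_{k-\alpha}^kh(r,t)\dd r.
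\end{align}
The view $O_{k-\alpha}$ is a noisy function of $O_{k-1}$, so $H(k-\alpha,t)\le H(k-1,t)$ by data processing. Summing over the unit intervals proves the claim.
\end{proof}

Next we bound the rate at which information crosses the cut. Only part of the entropy production matters for this. With the convention $s_{\ge-1}=s$, set
\begin{align}\label{eq:D}
D_j(t)=\frac1T\,\E\bigl|\E[v_j\mid s_{\ge j-1},Y]\bigr|^2\le\sigma_j(t),
\qquad D(k-\alpha,t)=(1-\alpha)D_k(t)+\alpha D_{k-1}(t).
\end{align}

\begin{lemma}[Flux Inequality]\label{lem:flux}
For almost every $x=k-\alpha$, the function $H(x,\cdot)$ is absolutely continuous on $[0,\tau]$, and for almost every $t$,
\begin{align}
\partial_tH&\le\sqrt{2K\,h\,D} &&\text{in case (M)},\label{eq:fluxM}\\
\partial_tH&\le\sqrt{2K\,h\,D}-\sum_{j>k}D_j &&\text{in case (G)}.\label{eq:fluxG}
\end{align}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Test the continuity equation for $p_t^Y$ against a smooth function of $O$, averaged over $\xi$. This shows that $\hat p^Y$ solves a continuity equation whose velocity $V$ has components
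\begin{align}
V_j=\E[v_j\mid O,Y]\quad(j\ge k),\qquad V_z=\E[Dg_k(s_{k-1})\,v_{k-1}\mid O,Y].
\end{align}
Define the relative velocity by $u=V-\E[V\mid O]$ in case (M) and by $u=V$ in case (G).

We first compute the gradient of $\varphi=\log(\hat p^Y/\hat q)$. The density of the view is
\begin{align}
\hat p^Y(s_{\ge k},z)\;\propto\;\int p_t^Y(s)\,e^{-\gamma|z-g_k(s_{k-1})|^2/2}\dd s_0\cdots\mathrm ds_{k-1}.
\end{align}
The Gaussian factor does not depend on $s_{\ge k}$. Differentiating and using \eqref{eq:velocity} gives
\begin{align}\label{eq:scores}
T\nabla_j\log\hat p^Y=\E[b_j\mid O,Y]-V_j\quad(j\ge k),\qquad
\nabla_z\log\hat p^Y=\gamma\bigl(\E[g\mid O,Y]-z\bigr).
\end{align}
The same formulas hold for $\hat q$, with $\E_q[\,\cdot\mid O]$ in place of $\E[\,\cdot\mid O,Y]$ and $V-u$ in place of $V$. In case (M) this follows from $\nabla\log\hat q=\E[\nabla\log\hat p^Y\mid O]$. In case (G) it follows from $T\nabla_j\log\rho_0=b_j$ for $j\ge1$. By \eqref{eq:drift}, the quantities $a_k$, $M_k$ and $b_j$ for $j>k$ are functions of $(t,O)$. Subtracting the two sets of formulas therefore leaves
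\begin{align}\label{eq:relscore}
T\nabla_j\varphi=-u_j\quad(j>k),\qquad T\nabla_k\varphi=M_k\delta-u_k,\qquad\nabla_z\varphi=\gamma\,\delta.
\end{align}

We now differentiate in time, using the chain rules whose hypotheses are checked in Appendix~\ref{app:calculus}. In case (G) the reference is constant, so $\partial_tH=\E[V\cdot\nabla\varphi]=\E[u\cdot\nabla\varphi]$. In case (M) we have $H=\E_Y\int\hat p^Y\log\hat p^Y-\int\hat q\log\hat q$, and $\hat q$ moves with velocity $\E[V\mid O]$. Hence
\begin{align}
\partial_tH=\E\bigl[V\cdot\nabla\log\hat p^Y\bigr]-\E\bigl[\E[V\mid O]\cdot\E[\nabla\log\hat p^Y\mid O]\bigr]=\E[u\cdot\nabla\varphi].
\end{align}
In both cases, \eqref{eq:relscore} now yields the exact balance
\begin{align}\label{eq:exact}
\partial_tH=-\frac1T\sum_{j\ge k}\|u_j\|_2^2+\frac1T\,\E[u_k\cdot M_k\delta]+\gamma\,\E[u_z\cdot\delta].
\end{align}

The view $O$ is a function of $(s_{\ge k-1},\xi)$, the noise $\xi$ is independent of $(s,Y)$, and $\|Dg_k\|\le1$. Jensen's inequality gives $\|V_k\|_2^2\le TD_k$ and $\|V_z\|_2^2\le TD_{k-1}$. The same bounds hold for $u_k$ and $u_z$, since subtracting a conditional mean cannot increase an $L^2$ norm. By the choice of $\gamma$, the last two terms of \eqref{eq:exact} sum to at most
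\begin{align}
\frac{K\|\delta\|_2}{T(1-\alpha)}\Bigl((1-\alpha)\|u_k\|_2+\alpha\|u_z\|_2\Bigr)
\le\frac{K\|\delta\|_2}{T(1-\alpha)}\sqrt{TD}=\sqrt{2KhD}.
\end{align}
This proves \eqref{eq:fluxM}. In case (G), for $j>k$ we have $u_j=\E[v_j\mid O]$, and $O$ determines $s_{\ge j-1}$. Thus $\|u_j\|_2^2\ge TD_j$, which proves \eqref{eq:fluxG}.
\end{proof}

\begin{theorem}[Thermodynamic Speed Limit]\label{thm:speed}
In every layered thermal network with gain $K$, for every $1\le d\le N$,
\begin{align}
\Sigma(\tau)\;\ge\;\sum_{k=0}^d\int_0^\tau\sigma_k(t)\dd t\;\ge\;\frac{d^2}{2K\tau}\,I_d(\tau).
\end{align}
\end{theorem}

\begin{proof}
We use case (M). Put $I=I_d(\tau)$ and assume $I>0$. For $0<x<d$ we have $H(x,0)=0$, because $s(0)$ is independent of $Y$, and $H(x,\tau)\ge I$, by Lemma~\ref{lem:density}. Integrating \eqref{eq:fluxM} up to the first time at which $H(x,\cdot)$ reaches $I$ gives, for almost every $x$,
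\begin{align}\label{eq:crossing}
I\le\int_0^\tau\mathbf 1_{\{H(x,t)<I\}}\sqrt{2K\,h(x,t)\,D(x,t)}\dd t.
\end{align}
Integrate over $x\in(0,d)$ and apply the Cauchy--Schwarz inequality:
\begin{align}
d^2I^2\le2K\left(\int_0^\tau\!\!\int_0^d\mathbf 1_{\{H<I\}}\,h\dd x\dd t\right)\left(\int_0^\tau\!\!\int_0^dD\dd x\dd t\right).
\end{align}
At a fixed time, the set $\{x:H(x,t)<I\}$ is an interval on which $0\le H<I$. By Lemma~\ref{lem:density}, the integral of $h$ over it is at most $I$. The first bracket is therefore at most $\tau I$. By \eqref{eq:D}, the second is at most $\sum_{k\le d}\int_0^\tau\sigma_k\dd t$. Dividing by $2K\tau I$ yields the theorem.
\end{proof}

\begin{remark}[Connection to Backpropagation]
A circuit that advances one layer per time $1/K$ has $K\tau=d$, and so it dissipates at least $Td/2$ per nat delivered. The free energy may come from the nudge, from nonreciprocal or clocked couplings, or from the initial state; the theorem makes no distinction between them. If the layers have different gains $K_k$, then $d^2/K$ can be replaced by $(\sum_{k=1}^dK_k^{-1/2})^2$. To see this, use $K_k$ in Definition~\ref{def:view} and in \eqref{eq:density}, and multiply \eqref{eq:crossing} by $K_k^{-1/2}$ before integrating. A few powerful amplifiers thus do little to lower the bound.
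\end{remark}

\section{A Diffusive Light Cone for Finite Nudging}\label{sec:cone}

Theorem~\ref{thm:speed} allows time to be halved by doubling the dissipation. Our second theorem shows that a nudge applied to an equilibrated free phase does far worse. Write $\overline W(t)=\max_{t'\le t}W(t')$.

\begin{theorem}[Diffusive Light Cone]\label{thm:cone}
In every nudged Gibbs network with gain $K$, for every label, every $1\le d\le N$ and every $t\in(0,\tau]$,
\begin{align}
\KL\bigl(p_t^{\ge d}\,\big\|\,\rho_0^{\ge d}\bigr)\le\frac{\overline W(t)}{T}\,\exp\left(-\frac{d^2}{2(Kt+d)}\right),
\end{align}
where the superscript denotes the marginal law of $s_{\ge d}$.
\end{theorem}

\begin{proof}
We use case (G) with an exponential weight, in the manner of \citet{fritz} and \citet{davies}. For $0<\lambda<1$, let
\begin{align}
\Psi(t)=H(0,t)+\int_0^N\lambda e^{\lambda x}H(x,t)\dd x.
\end{align}
The total weight on $[0,x]$ is $e^{\lambda x}$. Lemma~\ref{lem:density} and Fubini's theorem give
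\begin{align}\label{eq:psi}
e^{\lambda d}H(d,t)\le\Psi(t),\qquad\int_0^Ne^{\lambda x}h(x,t)\dd x\le\Psi(t).
\end{align}
By \eqref{eq:balance}, $\partial_tH(0,t)\le W'(t)/T-\sum_jD_j$. In \eqref{eq:fluxG}, the term $-D_j$ is present whenever $x<j-1$. Adding these inequalities with their weights,
\begin{align}\label{eq:psiprime}
\Psi'\le\frac{W'}T-\sum_{j=0}^Ne^{\lambda(j-1)}D_j+\int_0^Ne^{\lambda x}\,\lambda\sqrt{2KhD}\dd x.
\end{align}
Since $D$ interpolates the $D_j$ linearly, and $\int_{-1}^1e^{\lambda r}(1-|r|)\dd r=e^{-\lambda}(e^\lambda-1)^2/\lambda^2$,
\begin{align}
\int_0^Ne^{\lambda x}D\dd x\le\frac{(e^\lambda-1)^2}{\lambda^2}\sum_{j=0}^Ne^{\lambda(j-1)}D_j.
\end{align}
Young's inequality gives
\begin{align}
\lambda\sqrt{2KhD}\le\frac{\lambda^2}{(e^\lambda-1)^2}\,D+\frac K2(e^\lambda-1)^2\,h.
\end{align}
The negative sum in \eqref{eq:psiprime} therefore absorbs every term containing $D$. Using \eqref{eq:psi} and $\Psi(0)=0$,
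\begin{align}
\Psi(t)\le\frac{W(t)}T+\frac K2(e^\lambda-1)^2\int_0^t\Psi(t')\dd t'.
\end{align}
Now $e^\lambda-1\le\lambda/(1-\lambda/2)$, so $(e^\lambda-1)^2\le\lambda^2/(1-\lambda)$. Gr\"onwall's inequality and \eqref{eq:psi} give
\begin{align}
H(d,t)\le\frac{\overline W(t)}T\exp\left(-\lambda d+\frac{Kt\lambda^2}{2(1-\lambda)}\right).
\end{align}
Choosing $\lambda=d/(Kt+d)$ yields the theorem.
\end{proof}

\begin{remark}[Connection to Equilibrium Propagation]
The potentials $U_k$ are arbitrary, so the free phase may be glassy, critical or at phase coexistence. The nudge may be negative, oscillating or controlled by feedback. For the usual nudge $\eta=-\beta\nabla\ell$, with $\beta\ge0$ and a loss $\ell\ge0$ in $C^1\cap L^1(\rho_0)$, Theorem~\ref{thm:chain}(ii) gives
\begin{align}\label{eq:work}
W(t)=\beta\bigl(\Lsup-\E_{p_t}[\ell]\bigr)\le\beta\Lsup,\qquad\Lsup=\E_{\rho_0}[\ell].
\end{align}
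\end{remark}

\subsection{The Zero-Temperature Limit}

After multiplication by $T$, the bound of Theorem~\ref{thm:cone} survives the limit $T\to0$. Let $E_d(s_{\ge d})=\min_{s_0,\dots,s_{d-1}}E(s)$ be the lowest energy compatible with a given state of the deep layers. The following result is proved in Appendix~\ref{app:zero}.

\begin{proposition}[Deterministic Light Cone]\label{prop:zero}
Let $E$ be a coercive function of the form \eqref{eq:energy}, let $\ell(s_0)\ge0$ be $C^2$, and suppose that $\nabla E$ and $\nabla\ell$ grow at most linearly. Let $\beta\ge0$, and let $\dot s=-\nabla(E+\beta\ell)$ start at any global minimizer $s^\star$ of $E$. Then
\begin{align}
E_d\bigl(s_{\ge d}(t)\bigr)-E(s^\star)\le\beta\,\ell(s_0^\star)\exp\left(-\frac{d^2}{2(Kt+d)}\right).
\end{align}
\end{proposition}

\paragraph{Predictive coding.} Take $E=\frac12\sum_{k=0}^N|s_k-F_{k+1}(s_{k+1})|^2$, with smooth $K$-Lipschitz layers $F_k$ and input $s_{N+1}$. The feedforward pass is the global minimizer, and the left side above equals $\frac12\sum_{k\ge d}|s_k-F_{k+1}(s_{k+1})|^2$. \citet{goemaere} trace the signal decay in predictive coding to digital time stepping. Proposition~\ref{prop:zero} shows that a diffusive delay remains in a noiseless analog implementation.

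\section{Connection to Supervised Learning}

We now express the two theorems in terms of the objective of \citet{litman}. Let $A(\beta)=-T\log\int e^{-(E+\beta\ell)/T}$ and $J=A(1)-A(0)$. He showed that $J\le\Lsup$, and that the equilibrium two-phase update equals $\nabla_\theta J$. In this section the nudge is the one in \eqref{eq:work}.

\begin{corollary}[Relaxation Time of the Contrastive Update]\label{cor:time}
Let $\theta$ be a scalar parameter for which $\partial_\theta E$ depends only on $s_{\ge d}$ and $|\partial_\theta E|\le\Gamma$, with $\Gamma>0$. If the mean update after a nudged phase of length $t$ satisfies $\bigl|\E_{p_t}[\partial_\theta E]-\E_{\rho_0}[\partial_\theta E]\bigr|\ge\varepsilon\Gamma$ for some $\varepsilon>0$, then
\begin{align}
Kt\ge\frac{d^2}{2\log\bigl(2\beta\Lsup/(T\varepsilon^2)\bigr)}-d.
\end{align}
\end{corollary}

\begin{proof}
Pinsker's inequality gives $\varepsilon^2\le2\KL(p_t^{\ge d}\|\rho_0^{\ge d})$. Apply Theorem~\ref{thm:cone} with \eqref{eq:work} and solve for $t$.
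\end{proof}

If $\beta\Lsup/T$ and $1/\varepsilon$ are at most polynomial in $d$, the nudged phase must therefore last for a time of order at least $d^2/(K\log d)$. This holds for all weights of gain $K$, at initialization and throughout training.

\begin{corollary}[The Variational Gap Pays for Credit]\label{cor:gap}
For $\beta=1$, with $\Lsup$ and $J$ averaged over the label,
\begin{align}
\Lsup-J\ge\frac{T\,d^2}{2K\tau}\,I_d(\tau).
\end{align}
\end{corollary}

\begin{proof}
For each label, \eqref{eq:balance} and \eqref{eq:work} give $T\Sigma(\tau)=\Lsup-\bigl(\E_{p_\tau}[\ell]+T\KL(p_\tau\|\rho_0)\bigr)$. The bracket is at least $J$ by the Gibbs variational principle. Average over the label and apply Theorem~\ref{thm:speed}.
\end{proof}

\begin{remark}[Role of the Finite-Nudge Bias]
The gap $\Lsup-J$ is the work dissipated after a sudden nudge, as \citet{zhang} also observes. Corollary~\ref{cor:gap} shows that this same gap limits how much credit the nudge can deliver to deep layers in a fixed time. Shrinking the gap between the two objectives tightens that limit.
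\end{remark}

\section{Sharpness Results}\label{sec:sharp}

Neither leading constant can be improved. Both constructions are given in Appendix~\ref{app:sharp}.

\begin{theorem}[Optimality of the Speed Limit]\label{thm:sharp}
For every $\varepsilon>0$ there is a $d_0$ with the following property. For all $T,K>0$, all $d\ge d_0$ and all $\tau\ge d_0\,d/K$, there is a layered thermal network with temperature $T$ and gain $K$ for which $I_d(\tau)>0$ and
\begin{align}
\Sigma(\tau)\le(1+\varepsilon)\,\frac{d^2}{2K\tau}\,I_d(\tau).
\end{align}
Its drift is $-\nabla(E+\beta(t)\ell)$ for a time-independent layered energy $E$, a loss $\ell$ linear in the output, and a deterministic schedule $\beta(t)$.
\end{theorem}

Thus the least possible dissipation per nat is $(1+o(1))\,Td^2/(2K\tau)$ as $d\to\infty$ and $K\tau/d\to\infty$.

\begin{proposition}[Optimality of the Light Cone]\label{prop:sharpcone}
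There is a quadratic layered energy with gain $K$ and $N=d$ such that, under a constant nudging force,
\begin{align}
\KL\bigl(p_t^{\ge d}\,\big\|\,\rho_0^{\ge d}\bigr)=\frac{\overline W(t)}T\exp\left(-(1+o(1))\,\frac{d^2}{2Kt}\right)
\end{align}
as $d\to\infty$ with $d\ll Kt\ll d^2/\log d$.
\end{proposition}

\begin{remark}[Local Basins versus Global Equilibrium]
The network of Theorem~\ref{thm:sharp} has one chain of units for each label. It starts in a metastable basin, and the nudge launches a front along the chain of the correct label. In that construction, for $K\tau=d_0d$, the ratio $TI_d(\tau)/\overline W(\tau)$ stays bounded below as $d\to\infty$. Theorem~\ref{thm:cone} would force it to decay exponentially. The light cone therefore fails for a free phase confined to a local basin, although the gradient identities of \citet{litman} remain valid there. Such a basin stores free energy that the signal can spend on its way, subject to Theorem~\ref{thm:speed}.
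\end{remark}

\section{Conclusion}

Delivering credit through $d$ layers in time $\tau$ costs at least $Td^2/(2K\tau)$ per nat, and this price is asymptotically attained. A finite nudge on an equilibrated ensemble improves the signal near the output, but extends its range only by the square root of the logarithm of the work. Within our model, much faster credit assignment requires larger gain, shorter feedback paths, or free energy supplied inside the network. The results concern overdamped dynamics in continuous time with feedback of the form \eqref{eq:drift}. We have not treated inertial hardware or discrete-state samplers.

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{adler} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

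\bibitem[Aurell et~al.(2012)]{aurell} E.~Aurell, K.~Gaw\c{e}dzki, C.~Mej\'ia-Monasterio, R.~Mohayaee, and P.~Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. \emph{J. Stat. Phys.}, 147, 2012.

\bibitem[Bogachev et~al.(2015)]{bkrs} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem[Bryant and Machta(2023)]{bryant} S.~J. Bryant and B.~B. Machta. Physical constraints in intracellular signaling: the cost of sending a bit. \emph{Phys. Rev. Lett.}, 131, 2023. arXiv:2205.15356.

\bibitem[Casnici et~al.(2026)]{casnici} D.~Casnici, M.~Lefebvre, J.~Dauwels, and C.~Frenkel. Accelerated predictive coding networks via direct Kolen--Pollack feedback alignment. arXiv:2602.15571, 2026.

\bibitem[Davies(1992)]{davies} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 58, 1992.

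\bibitem[El~Alaoui and Montanari(2021)]{elalaoui} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem[F\"ollmer(1986)]{follmer} H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes: Mathematics and Physics}, Lecture Notes in Mathematics 1158. Springer, 1986.

\bibitem[Fritz(1990)]{fritz} J.~Fritz. On the diffusive nature of entropy flow in infinite systems: remarks to a paper by Guo--Papanicolau--Varadhan. \emph{Comm. Math. Phys.}, 133, 1990.

\bibitem[Gallay and Slijep\v{c}evi\'c(2001)]{gallay} T.~Gallay and S.~Slijep\v{c}evi\'c. Energy flow in extended gradient partial differential equations. \emph{J. Dynam. Differential Equations}, 13, 2001.

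\bibitem[Goemaere et~al.(2026)]{goemaere} C.~Goemaere, G.~Oliviers, R.~Bogacz, and T.~Demeester. ePC: Fast and deep predictive coding in digital simulation. In \emph{ICML}, 2026. arXiv:2505.20137.

\bibitem[Goldt and Seifert(2017)]{goldt} S.~Goldt and U.~Seifert. Stochastic thermodynamics of learning. \emph{Phys. Rev. Lett.}, 118, 2017.

\bibitem[Guo et~al.(2005)]{guo} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Laborieux and Zenke(2022)]{laborieux} A.~Laborieux and F.~Zenke. Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. In \emph{NeurIPS}, 2022.

\bibitem[Litman(2025)]{litman} E.~Litman. Finite-nudge equilibrium propagation in thermal ensembles. arXiv:2511.22024, 2025.

\bibitem[Masaoka et~al.(2025)]{masaoka} R.~Masaoka, T.~Soejima, and H.~Watanabe. Rigorous lower bound of the dynamical critical exponent of the Ising model. arXiv:2502.09908, 2025.

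\bibitem[Massar and Mognetti(2025)]{massar} S.~Massar and B.~M. Mognetti. Equilibrium propagation: the quantum and the thermal cases. \emph{Quantum Stud. Math. Found.}, 12, 2025.

\bibitem[Matsumoto et~al.(2025)]{matsumoto} K.~Matsumoto, S.~Sasa, and A.~Dechant. Learning rate matrix and information-thermodynamic trade-off relation. arXiv:2504.09981, 2025.

\bibitem[Movellan(1991)]{movellan} J.~R. Movellan. Contrastive Hebbian learning in the continuous Hopfield model. In \emph{Connectionist Models}. Morgan Kaufmann, 1991.

\bibitem[Prada et~al.(2026)]{prada} B.~Prada, S.~Matsumoto, and A.~A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139, 2026.

\bibitem[Rumelhart et~al.(1986)]{rumelhart} D.~E. Rumelhart, G.~E. Hinton, and R.~J. Williams. Learning representations by back-propagating errors. \emph{Nature}, 323, 1986.

\bibitem[Scellier and Bengio(2017)]{scellier} B.~Scellier and Y.~Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. \emph{Front. Comput. Neurosci.}, 11, 2017.

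\bibitem[Seifert(2012)]{seifert} U.~Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. \emph{Rep. Prog. Phys.}, 75, 2012.

\bibitem[Verd\'u(2010)]{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[Whittington and Bogacz(2017)]{whittington} J.~C.~R. Whittington and R.~Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \emph{Neural Comput.}, 29, 2017.

\bibitem[Zhang(2026)]{zhang} C.~Zhang. Resolution limit of contrastive learning on thermal hardware. arXiv:2612.42037, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Differentiating Entropies}\label{app:calculus}

The proofs rely on three published results. For a density $p$, write $\Ent(p)=\int p\log p$ and $\Fi(p)=\int|\nabla p|^2/p$.

\begin{theorem}[Finite Fisher Information]\label{thm:fisher}
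Under the conditions of Section~\ref{sec:regularity}, the densities $p_t^y$ exist and $\int_0^\tau\Fi(p_t^y)\dd t<\infty$.
\end{theorem}

See \citet{follmer} and \citet[Section~7.4]{bkrs}. In particular, $v$ is square integrable and $\Sigma(\tau)<\infty$.

\begin{theorem}[Chain Rules]\label{thm:chain}
Let $(p_t)_{0\le t\le\tau}$ be a weakly continuous curve of probability densities with finite second moments. Suppose that $\partial_tp+\nabla\cdot(pV)=0$ and $\int_0^\tau\!\int|V|^2p_t<\infty$.
\begin{itemize}
\item[(i)] If $\int_0^\tau\Fi(p_t)\dd t<\infty$, then $\Ent(p_t)$ is finite and absolutely continuous on $[0,\tau]$, with derivative $\int V\cdot\nabla p_t$.
\item[(ii)] If $U\in C^1\cap L^1(p_0)$ and $\int_0^\tau\!\int|\nabla U|^2p_t<\infty$, then $\int Up_t$ is absolutely continuous on $[0,\tau]$, with derivative $\int(V\cdot\nabla U)\,p_t$.
\end{itemize}
\end{theorem}

Part (i) is the chain rule for the geodesically convex functional $\Ent$, whose Wasserstein slope is $\Fi^{1/2}$ \citep[Corollary~2.4.10 and Sections~10.1.2 and~10.4]{ags}. Part (ii) follows by integrating $\nabla U$ along the curves given by the superposition principle \citep[Theorem~8.2.1]{ags}.

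\begin{theorem}[Mismatched Estimation]\label{thm:verdu}
Let $P$ and $Q$ be laws of a random vector $G$ with finite second moments. Let $P_\gamma$ and $Q_\gamma$ be the corresponding laws of $z_\gamma=G+\gamma^{-1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Then
\begin{align}
\KL(P_\gamma\|Q_\gamma)=\frac12\int_0^\gamma\E_P\bigl|\E_P[G\mid z_{\gamma'}]-\E_Q[G\mid z_{\gamma'}]\bigr|^2\dd\gamma'.
\end{align}
\end{theorem}

This is due to \citet{verdu}. In any dimension it is Girsanov's formula for the observation process $\gamma G+B_\gamma$. The current value of that process is a sufficient statistic, and its drift under each law is that law's regression function.

\paragraph{Hypotheses in Lemma~\ref{lem:flux}.} The view has a finite second moment because $g_k$ is Lipschitz. By Jensen's inequality, $V$ is square integrable and $\Fi(\hat p^Y)\le\Fi(p_t^Y)+\gamma\dim z$. Theorem~\ref{thm:chain}(i) therefore applies to $\hat p^Y$. In case (M) it also applies to $\hat q$, since $\Fi$ is convex.

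In case (G) we apply Theorem~\ref{thm:chain}(ii) to $U=\log\hat q$. Split the energy as $E=E_{<k}(s_0,\dots,s_{k-1})-m_k(s_k)\cdot g+E_{\ge k}(s_{\ge k})$. Then
\begin{align}
\hat q&\propto e^{-E_{\ge k}/T-\gamma|z|^2/2}\,\Lambda\bigl(m_k(s_k)/T+\gamma z\bigr),\\
\Lambda(w)&=\int e^{w\cdot g-\gamma|g|^2/2-E_{<k}/T}\dd s_0\cdots\mathrm ds_{k-1}.
\end{align}
Because $\rho_0$ is normalizable, $e^{w_0\cdot g-E_{<k}/T}$ is integrable for some $w_0$. The Gaussian factor then makes the Laplace transform $\Lambda$ finite everywhere, and hence smooth. So $U$ is $C^1$, with the gradient used in \eqref{eq:relscore}. Next, $U\in L^1(\hat q)$, because $\hat q$ is the initial value of $\hat p$ and has finite entropy and second moment. Finally, $\nabla U=\nabla\log\hat p-\nabla\varphi$ is square integrable by \eqref{eq:relscore} whenever $\int_0^\tau h(x,t)\dd t<\infty$. This holds for almost every $x$, since $\int_0^Nh(x,t)\dd x\le H(0,t)$ is bounded. The same bounds make the right side of \eqref{eq:exact} integrable in $(x,t)$, which justifies differentiating $\Psi$ in Theorem~\ref{thm:cone}.

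\section{The Zero-Temperature Limit: Proof}\label{app:zero}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Normalize $E(s^\star)=0$, fix $t>0$, and put $R=\exp(-d^2/(2(Kt+d)))$. For $\varepsilon>0$, the function $E^\varepsilon=E+\varepsilon|s-s^\star|^2$ is a layered energy with the same gain, and $s^\star$ is its only minimizer. The growth assumptions give the conditions of Section~\ref{sec:regularity} at every $T>0$.

As $T\to0$, the free distribution $\rho_0$ of $E^\varepsilon$ converges with all its moments to the point mass at $s^\star$, so $\Lsup\to\ell(s_0^\star)$. The nudged state at time $t$ converges in probability to the solution $s^\varepsilon(t)$ of the gradient flow of $E^\varepsilon+\beta\ell$ started at $s^\star$.

Let $\mathcal B$ be a closed ball of positive radius around $s^\varepsilon_{\ge d}(t)$, so that $p_t^{\ge d}(\mathcal B)\to1$. Data processing, Theorem~\ref{thm:cone} and \eqref{eq:work} give
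\begin{align}
-T\,p_t^{\ge d}(\mathcal B)\log\rho_0^{\ge d}(\mathcal B)-T\log2\le T\,\KL\bigl(p_t^{\ge d}\|\rho_0^{\ge d}\bigr)\le\beta\Lsup R.
\end{align}
By Laplace's principle and $E^\varepsilon\ge E$, we have $\liminf_{T\to0}\bigl(-T\log\rho_0^{\ge d}(\mathcal B)\bigr)\ge\min_{\mathcal B}E_d$. Hence $\min_{\mathcal B}E_d\le\beta\ell(s_0^\star)R$. Coercivity makes $E_d$ continuous. Shrink the ball, and then let $\varepsilon\to0$, so that $s^\varepsilon(t)\to s(t)$.
\end{proof}

\section{The Extremal Networks: Constructions and Proofs}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The couplings between layers will be bilinear. Rescaling time reduces the problem to $K=1$. Rescaling the state changes $T$ arbitrarily while preserving $K$, $\Sigma$ and $I_d$. It is therefore enough to take $K=1$, fix $d$ and $\tau$, and construct a network for one sufficiently small $T$.

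\paragraph{A quadratic chain.} Fix $0<\kappa<1/10$ and define the front speed
\begin{align}
c=\frac{d+\kappa^{-1}\log(2/\kappa)}{\tau}.
\end{align}
For $d_0$ large in terms of $\kappa$, the hypotheses give $c\tau\le(1+\kappa)d$, $d+1\le(1+\kappa)d$ and $c\le\kappa^2$. Define $\mu\in(0,\kappa)$ by $2\cosh\mu=2\cosh\kappa-c\kappa$. Then $\kappa^2-\mu^2\le c\kappa\le\kappa^3$, so $\mu\ge\kappa(1-\kappa)$.

Let $C$ be the tridiagonal matrix indexed by $0,\dots,d$ with off-diagonal entries $-1$, with $C_{kk}=2\cosh\mu$ for $k<d$, and with $C_{dd}=2\cosh\mu-e^{-\kappa}$. Note that $C_{dd}\ge e^\mu$ and that all row sums are nonnegative. Fix $k$ and $\chi\in\R^{d+1}$. On each edge $\{i,j\}$ of the chain, with $j$ the endpoint nearer to $k$, use $2\chi_i\chi_j\le e^\mu\chi_i^2+e^{-\mu}\chi_j^2$. Summing gives $\chi^\top C\chi\ge2\sinh(\mu)\,\chi_k^2$. Thus $C$ is positive definite, and
\begin{align}\label{eq:variance}
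(C^{-1})_{kk}\le\frac1{2\mu}\qquad(0\le k\le d).
\end{align}

\paragraph{A front.} The wave $Z_k(t)=\kappa e^{\kappa(ct-k)}$ solves $\dot Z_k=-(CZ)_k$ for $1\le k\le d$, and $Z_d(\tau)=2$. Let $\zeta$ solve the same equations with $\zeta(0)=0$ and boundary value $\zeta_0=Z_0-\kappa$. The maximum principle for this linear system, applied to $Z-\zeta$ and to $\dot\zeta$, gives for $t>0$
\begin{align}\label{eq:comparison}
Z_k-\kappa\le\zeta_k\le Z_k,\qquad0<\dot\zeta_k\le c\kappa Z_k\le c\kappa(\zeta_k+\kappa).
\end{align}
Choose a smooth bounded function $\psi$ on $[0,\infty)$ with $\psi'>0$, with $\psi(r)=r$ for $r\le1$, and with $\int_1^\infty\psi'(r)^2(r+\kappa)\dd r\le\kappa$. Put $w_k=\psi(\zeta_k)$. Then $w(0)=0$ and $w_d(\tau)>1$, and \eqref{eq:comparison} gives
\begin{align}\label{eq:action}
\int_0^\tau\dot w_k^2\dd t\le c\kappa\int_0^\infty\psi'(r)^2(r+\kappa)\dd r\le\frac{c\kappa}2(1+4\kappa).
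\end{align}

\paragraph{An energy that carries the front.} Let $\vartheta=1-2\kappa$ and $r_k=\dot w_k+(Cw)_k$. Suppose that $k\ge1$ and $w_k(t)\le\vartheta$. Then $Z_k\le1-\kappa\le e^{-\kappa}$, so $\zeta\le Z_{k-1}\le1$ at site $k$ and at its neighbors. At these sites $w=\zeta$, and therefore $r_k(t)=0$.

Since $\dot w_k>0$ for $t>0$, there is consequently a smooth compactly supported function $f_k$ that vanishes on $(-\infty,\vartheta]$ and satisfies $f_k(w_k(t))=r_k(t)$ on $[0,\tau]$. Set $f_0=0$, $f(\chi)=(f_k(\chi_k))_k$ and $\beta(t)=r_0(t)$, and define
\begin{align}
e(\chi)=\frac12\chi^\top C\chi-\sum_{k=1}^d\int_0^{\chi_k}f_k(r)\dd r.
\end{align}
By construction, $w$ solves the gradient flow of $e(\chi)-\beta(t)\chi_0$.

\paragraph{The network.} Take $n=\lfloor\exp((1-\kappa)\mu\vartheta^2/T)\rfloor$ uncoupled copies of this chain, and let layer $k$ consist of their $k$th units. The sum of their energies is a layered energy with gain $1$. The label is uniform on $\{1,\dots,n\}$, and the loss is minus the output unit of chain $Y$. The chains start independently from $\mathcal N(0,TC^{-1})$. Given $Y$ they remain independent, so their entropy productions add.

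\paragraph{Dissipation.} Put $\bar w=w$ for the nudged chain and $\bar w=0$ for the others. In each chain, the deviation $\Delta=\chi-\bar w$ satisfies
\begin{align}
\mathrm d\Delta=(-C\Delta+F)\dd t+\sqrt{2T}\dd B,\qquad F=f(\bar w+\Delta)-f(\bar w).
\end{align}
It starts from the Gibbs distribution of $\frac12\Delta^\top C\Delta$, and its current velocity is $\tilde v=v-\dot{\bar w}$. The balance \eqref{eq:balance} with force $F$ gives $\int\E|\tilde v|^2\le\int\E[F\cdot\tilde v]$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:deviation}
\int_0^\tau\E|v-\dot{\bar w}|^2\dd t\le\int_0^\tau\E|F|^2\dd t.
\end{align}

For the nudged chain, $f$ is Lipschitz, so Gr\"onwall's inequality gives $\sup_{t\le\tau}\E|\Delta|^2=O(T)$. By \eqref{eq:deviation}, its contribution to $T\Sigma(\tau)$ tends to $\int_0^\tau|\dot w|^2\dd t$ as $T\to0$.

Each other chain has $F=0$ until one of its units reaches $\vartheta$. Up to that time it is a stationary Ornstein--Uhlenbeck process, equal to $\sqrt T$ times a fixed continuous Gaussian process. Let $\pi_T$ be the probability that the threshold is reached by time $\tau$. The Borell--TIS inequality states that the supremum of a bounded centered Gaussian process with variances at most $\varsigma^2$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2\varsigma^2)}$ \citep[Theorem~2.1.1]{adler}. With \eqref{eq:variance}, it gives $\limsup_{T\to0}T\log\pi_T\le-\mu\vartheta^2$. Hence $n\pi_T\to0$. By \eqref{eq:deviation}, these chains together contribute at most $n\pi_T\tau\sup|f|^2\to0$ to $T\Sigma(\tau)$. Using \eqref{eq:action},
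\begin{align}\label{eq:cost}
\limsup_{T\to0}T\,\Sigma(\tau)\le(d+1)\,\frac{c\kappa}2\,(1+4\kappa).
\end{align}

\paragraph{Credit.} With probability tending to one, chain $Y$ is the only chain whose last unit exceeds $\vartheta$ at time $\tau$. Fano's inequality gives
\begin{align}\label{eq:credit}
\liminf_{T\to0}T\,I_d(\tau)\ge\lim_{T\to0}T\log n\ge\kappa(1-\kappa)^2(1-2\kappa)^2.
\end{align}
Dividing \eqref{eq:cost} by \eqref{eq:credit},
\begin{align}
\limsup_{T\to0}\frac{\tau\,\Sigma(\tau)}{I_d(\tau)}\le\frac{d^2}2\cdot\frac{(1+\kappa)^2(1+4\kappa)}{(1-\kappa)^2(1-2\kappa)^2}.
\end{align}
Choose $\kappa$ so that the last factor is less than $1+\varepsilon$, and then take $T$ small. \qed

\medskip
We add the details behind the remark in Section~\ref{sec:sharp}. The energy is exactly quadratic on the basin where all units are below $\vartheta$. The initial law is thus within total variation $n\pi_T$ of the Gibbs distribution restricted to that basin. As $T\to0$, the work $W(t)$ tends uniformly to $\int_0^t\beta\dot w_0$. Since $\beta=\dot w_0+2\cosh(\mu)w_0-w_1$ and $w_1,\dot w_0\ge0$, this limit is at most $\int_0^\tau\dot w_0^2+\cosh(\mu)\sup\psi^2$. That quantity is bounded uniformly in $d$, and the lower bound \eqref{eq:credit} does not depend on $d$.

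\subsection{Proof of Proposition~\ref{prop:sharpcone}}

Take scalar layers, the energy $E=\frac K2\bigl(s_0^2+\sum_{k=1}^d(s_k-s_{k-1})^2\bigr)$, and a unit force on $s_0$. The state remains Gaussian with its initial covariance, and $\mathrm{Var}(s_d)=T(d+1)/K$.

The matrix $-\nabla^2E$ generates a random walk on $\{0,\dots,d\}$ that jumps at rate $K$ in each direction, is reflected at $d$, and is killed on stepping to $-1$. Let $P_k(t)$ be the probability that the walk started at $k$ has been killed by time $t$. Solving the linear equation for the mean gives $\E[s_k(t)]=P_k(t)/K$. Hence $\overline W(t)=P_0(t)/K\le1/K$, and
\begin{align}
\KL\bigl(p_t^{\ge d}\|\rho_0^{\ge d}\bigr)=\frac{P_d(t)^2}{2TK(d+1)}\ge\frac{\overline W(t)}T\cdot\frac{P_d(t)^2}{2(d+1)}.
\end{align}
The reflected walk can be coupled to stay below a free walk. So $P_d(t)$ is at least the probability that a free walk, of variance $2Kt$, has displacement at most $-(d+1)$ at time $t$. By Cram\'er's moderate deviation estimate, this probability is $\exp(-(1+o(1))d^2/(4Kt))$ when $\sqrt{Kt}\ll d\ll Kt$. For $Kt\ll d^2/\log d$, the factor $2(d+1)$ is absorbed in the $o(1)$ term. Theorem~\ref{thm:cone} supplies the matching upper bound. \qed

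\end{document}
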